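# Structuring Causal Trees of Large Degree with Fewer Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pearl and Tarsi showed that a tree of hidden causes, each having a bounded number of sons, can be recovered by $O(n\log n)$ tests on three or four of its $n$ leaves. With at most $k$ sons per node, the best previous bound known to us is about $\frac12kn\log_kn$ tests. We improve the leading constant for all sufficiently large $k$, assuming that the tests are free of error. When $k\to\infty$ and $k\log k=o(\log n)$, the optimal number of three-leaf tests is $(\frac13+o(1))kn\log_kn$ for deterministic procedures and $(\frac16+o(1))kn\log_kn$ for randomized ones. For four-leaf tests, in the same range, the optimal randomized constant is $\frac1{12}$. The deterministic constant lies between $\frac16$ and $\frac15$, and equals $\frac16$ if each test reports the joint distribution of its four variables.

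## 1. Introduction: Hidden Causes, Tests, and Deferred Comparisons

A hidden cause earns its place in a model by accounting for many effects at once. Yet the more branches it has, the more it costs to discover which variable belongs to which branch. Pearl and Tarsi (1986) showed that a causal tree with $n$ visible leaves can be recovered from $O(n\log n)$ tests, each examining three or four leaves. The constant in this bound grows with $k$, the largest number of sons of a node, because many tests are spent in learning that a leaf does *not* descend from some particular son. This paper asks how many such facts one test can be made to deliver.

Imagine sorting travelers by language, with one known speaker of each language at hand. We may put three people in a room and see whether any two converse. The natural plan puts one stranger with two known speakers, so that silence rules out two languages. Suppose instead that we put two strangers with one known speaker. Silence now rules out one language for each stranger, and it also shows that the strangers differ. If the second waits until the first has been identified, this last fact rules out a third possibility, provided it was still open. We can ensure that it was by choosing strangers with the same list of remaining languages, and a large crowd always contains such strangers.

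Two obstacles arise when the languages are the sons of a node. First, a test sees only shape, and three leaves under one son can look exactly like three leaves under different sons. Second, a crowd must be gathered at the nodes of a tree that is still being built. We overcome both for error-free tests and large $k$, and obtain procedures that use

$$\left(\frac1\beta+O\!\left(\frac{\ln\ln k}{\ln k}\right)\right)kn\log_kn+O(k^2n) \tag{1}$$

tests. For three-leaf tests, $\beta=3$ without randomization and $\beta=6$ with it. For four-leaf tests the values are $5$ and $12$. We also prove that $3$, $6$, and $12$ cannot be increased.

The procedure of Pearl and Tarsi inserts one leaf at a time and has a bound of about $kn\ln n$ tests. Kannan, Lawler, and Warnow (1996) studied the same three-leaf test for evolutionary trees. The closest work to ours is that of Brodal *et al.* (2001). For $k>2$ they lowered the count to $n\lceil k/2\rceil(\log_{2\lceil k/2\rceil-1}n+O(1))$, which corresponds to $\beta=2$, and they gave an adversary forcing $\Omega(kn\log_kn)$ tests. The same order of growth governs reconstruction from pairwise distances (Hein, 1989; King *et al.*, 2003; Gardiner *et al.*, 2024; Devroye *et al.*, 2024). Bastide and Groenland (2023) proved randomized lower bounds of this order, and observed that trying branches in random order nearly halves the cost of their distance algorithm. Queries on several items of a flat partition were studied by Black *et al.* (2025).

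Two older ideas also enter our arguments. Comparing unplaced items and using the result later is familiar from the sorting method of Ford and Johnson (1959). Our lower bound uses the two-color interchange of Kempe (1879); a related coloring argument for flat partitions appears in Liu and Mukherjee (2021).

Section 2 defines the tests. Section 3 solves the problem at a single node, and Section 4 passes to the whole tree and states the lower bound. Section 5 discusses what remains open. The proofs are in two appendices.

## 2. Problem Definition and Nomenclature

The visible binary variables $x_1,\dots,x_n$ are the leaves of an unknown tree $T$. Its internal nodes are hidden binary variables, each with between $3$ and $k+1$ neighbors. The joint distribution factors over $T$, and the correlation across each edge satisfies $0<|\rho|<1$. We remove $x_1$ and root the rest at its neighbor, so that every internal node has between $2$ and $k$ sons. For a set $A$ of the remaining leaves, $T|A$ is the rooted tree they span, with one-son nodes suppressed.

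A leaf $x$ is the *leader* of $(x,y,z)$ if the deepest common ancestor of $y$ and $z$ is not an ancestor of $x$. We consider three kinds of test, each on at most $r$ leaves.

(a) A *leadership test* ($r=3$) names the leader of a triple or reports that there is none.

(b) An *$r$-tuple test* ($r\ge4$) returns the topology of the unrooted tree spanned by the leaves.

(c) A *numerical test* ($r\ge3$) returns their joint distribution.

Pearl and Tarsi use (a), and (b) with $r=4$. A test of kind (b) on $x_1,x,y,z$ answers a leadership test. So does a test of kind (c), once $n-1$ preliminary tests have supplied the correlations with $x_1$. Indeed, correlations multiply along paths (Pearl, 1988, Section 8.3.3), so if $w$ is the deepest common ancestor of $x$ and $y$, then

$$\rho(x_1,x)\,\rho(x_1,y)/\rho(x,y)=\rho(x_1,w)^2. \tag{2}$$

This quantity decreases strictly as $w$ moves down the tree.

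A procedure knows $k$, chooses its tests adaptively, and must output $T$. Its cost is the number of tests on the worst input. A randomized procedure must always be correct unless we say otherwise, and its cost is the expected number of tests on the worst input. Other computation is not counted.

Throughout, $r$ is fixed and $b=r(r-1)/2$. Implied constants, and the meaning of "large $k$," depend only on $r$. The following table defines $\beta$.

| Test | Deterministic | Randomized |
|---|---|---|
| Leadership | $3$ | $6$ |
| 4-tuple | $5$ | $12$ |
| $r$-tuple, $r\ge5$ | not treated | $2b$ |
| Numerical | $b$ | $2b$ |

## 3. Sorting Leaves Around One Cause

Fix an internal node $v$. The *color* of a leaf below $v$ is the son of $v$ from which it descends. Leaves of the same color *agree*. A *reference* is a leaf chosen to represent its color, and we suppose that at least two colors have references.

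If $z$ leads $(x,y,z)$, then $x$ and $y$ agree. Conversely, if $x$ and $y$ agree and $z$ has another color, then $z$ leads. Hence one test compares a leaf with a reference, taking a different reference as $z$. Two tests compare any two leaves, taking two references in turn as $z$. To color a leaf *directly* is to compare it with every reference, which takes at most $k$ tests.

A *probe* is a single test on $r$ leaves below $v$, of which we record only whether they form a star. For a leadership test, a star means that there is no leader. Probes have two properties:

(P1) If all $r$ colors are distinct, the outcome is a star.

(P2) If some color occurs twice and none occurs three times, the outcome is not a star.

In the first case $v$ is the center. In the second, an edge separates the agreeing pair from the other leaves. When a color occurs three times we assume nothing about the outcome.

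Let $Y$ be a set of leaves to be colored, and assume for now that each of their colors has a reference. A leaf is *resolved* when its color is known. Until then it carries a *list* of candidates, initially all the colors that have references. Our first procedure is deterministic and applies when $r$ is $3$ or $4$.

*Procedure* **escort**

1. Take $k^2+1$ unresolved leaves with a common list $L$. If this is impossible, color all unresolved leaves directly and stop. Call one of the chosen leaves $x$ and the others *helpers*.
2. Divide $L$ into sets of $r-2$ colors. If a color is left over, compare $x$ with its reference, and go to 5 if they agree.
3. Make a *pass*: for each set $S$ in turn, probe $x$, an unused helper, and the references of $S$. If the outcome is not a star, compare all pairs among these $r$ leaves. Go to 5 as soon as $x$ is found to agree with a reference.
4. Repeat Step 3 until $k$ passes have failed, and then color $x$ directly.
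5. Update the helpers as described below and return to 1.

At Step 5 the color $c$ of $x$ is known. Consider a probe that did not reveal $c$, with helper $y$ and set $S$. There are three cases.

(i) *The outcome was not a star.* By (P1), $y$ agrees with $x$ or with a reference, and the comparisons show which. Thus $y$ is resolved.

(ii) *The outcome was a star and $c\in S$.* By (P2), $y$ also has color $c$, and is resolved.

(iii) *The outcome was a star and $c\notin S$.* No color can occur three times, so by (P2) all are distinct. We delete the $r-1$ colors of $S\cup\{c\}$ from the list of $y$.

A typical probe therefore eliminates $r-2$ candidates for $x$ and $r-1$ for $y$. A pass fails only through case (ii), and the helper resolved in that case pays for the whole pass.

The second procedure uses only one reference in each probe, and applies to every $r\ge3$. An unresolved leaf is now *active*, *waiting*, or *tied* to a leaf with which it is known to agree. Initially all are active. A tied leaf is resolved together with the leaf to which it is tied.

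*Procedure* **chain**

1. Take a *pool* of $m=(r-1)k^2$ active leaves with a common list $L$. If this is impossible, color all unresolved leaves directly and stop.
2. Compare $u=\lceil k^{2/3}\rceil$ pairs, drawn independently and uniformly from the pairs of distinct pool members. Call the pool *crowded* if any of these pairs agrees.
3. Split the pool uniformly at random into $k^2$ groups of size $r-1$. For each group, draw $a\in L$ uniformly and probe the group together with the reference of $a$. If the outcome is not a star, or the pool is crowded, compare all pairs among these $r$ leaves. Otherwise presume that their colors are distinct.
4. In each group, resolve the members found to have color $a$. From each other color class, found or presumed, keep one member and tie the rest to it. Call the kept members $y_1,y_2,\dots$. The leaf $y_1$ stays active with list $L\setminus\{a\}$. Each later $y_i$ waits until $y_{i-1}$ is resolved. It then becomes active, with the list obtained from $L$ by deleting $a$ and the colors of $y_1,\dots,y_{i-1}$.
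5. While some active leaf has an empty list, color it directly. Return to 1.

When the $r$ colors are distinct members of $L$, a probe eliminates $1+2+\cdots+(r-1)=b$ candidates. Chance agreements eliminate about as many again on average. Step 2 guards against pools in which three leaves are likely to share a color.

Appendix I makes these counts precise and removes the assumption that every color has a reference. The result is:

**THEOREM 1.** *Let $k$ be large and let $\beta$ be an entry of the table. Given references for at least two colors at $v$, any set $Y$ of leaves below $v$ can be partitioned by color, and its classes matched with the given references, using at most $\kappa|Y|+g$ tests of the corresponding kind, where*

$$\kappa=k/\beta+O(k^{2/3}),\qquad g=2^{O(k)}. \tag{3}$$

*For randomized entries the bound is on the expectation. For numerical tests the correlations with $x_1$ are assumed known.*

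## 4. Reconstructing the Whole Tree

Suppose that $T|A$ is known for a set $A$ of $s$ leaves. We choose a node $v$ that divides $A$ into parts of size at most $s/2$. We then take a batch of about $s/k$ new leaves, sort them around $v$, and insert them recursively into the parts.

The batch is small enough that the parts remain small even if all the new leaves fall into one of them. It is also large enough to absorb the overhead $g$ of Theorem 1. The few unusually large sons of $v$ are checked separately, so a leaf pays the price $\kappa$ only when its part shrinks by a factor $k^{1-o(1)}$. Appendix II.1 carries out this plan and gives our main result.

**THEOREM 2.** *Let $k$ be large and let $\beta$ be an entry of the table. There is a procedure of the corresponding kind that recovers every tree with $n$ leaves and at most $k$ sons per node, from error-free tests, at cost at most*

$$\left(\frac1\beta+O\!\left(\frac{\ln\ln k}{\ln k}\right)\right)kn\log_kn+O(k^2n).$$

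Once $T$ is known, its conditional probabilities follow from $O(n)$ triplet distributions, as in Section 4 of Pearl and Tarsi (1986).

Could a test be worth more than the $b$ pairs it contains, or randomization more than a factor of two? Appendix II.2 shows that, to leading order, neither is possible.

**THEOREM 3.** *Let $k\ge2$ and $h\ge1$ be integers with $N=n-1-k^h>0$. With any of the tests* (a)–(c), *every deterministic procedure has cost at least*

$$\frac{((k-1)h-1)N}{b}. \tag{4}$$

*Every randomized procedure that is correct with probability at least $1-\delta$ on each input has cost at least*

$$\frac{((1-\delta)(k-1)h-2)N}{2b}. \tag{5}$$

Take $h=\lfloor\log_k(n/\ln n)\rfloor$. If $k\ln k=o(\ln n)$, then $hN=(1-o(1))n\log_kn$, and the last term of (1) is negligible. Thus we obtain:

**COROLLARY.** *Let $k\to\infty$ with $k\ln k=o(\ln n)$. For every entry $\beta$ of the table except deterministic 4-tuple tests, the optimal cost is $(1/\beta+o(1))kn\log_kn$. For deterministic 4-tuple tests it lies between $(\frac16-o(1))kn\log_kn$ and $(\frac15+o(1))kn\log_kn$.*

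## 5. Conclusions and Open Questions

Testing several unplaced leaves together, and postponing the use of their mutual relations, lowers the cost of structuring trees of large degree. In the range of the corollary it attains the optimal leading constant for leadership tests, for numerical tests, and for randomized $r$-tuple tests.

The method has two limitations beyond its need for exact answers. The relative error in (1) decreases slowly, so we claim no improvement for small $k$. Also, we obtain leaves with identical lists by counting all $2^k$ possible lists, and this is what confines the corollary to $k\ln k=o(\ln n)$. A method that needed only polynomially many leaves at a node would widen the range.

We have not determined the deterministic constant for 4-tuple tests. Procedure **escort** survives misleading stars but uses only five of the six pairs. Procedure **chain** uses all six but relies on chance to keep misleading stars rare. Whether one deterministic procedure can do both is left open.

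## Appendix I: Analysis of the Sorting Procedures

In I.1–I.3 we assume that every color in $Y$ has a reference, and prove a bound $\kappa_0|Y|+g_0$ with $\kappa_0=k/\beta+O(k^{2/3})$ and $g_0=2^{O(k)}$. In each case leaves carry nonnegative weights, and tests are paid for by the decrease in total weight. We write $\ell=|L|$.

### I.1. Procedure escort

Here $r\in\{3,4\}$ and $\beta=2r-3\le5$. By cases (i)–(iii), every list contains the true color of its leaf. Give an unresolved leaf the length of its list plus $100$ as its weight, and a resolved leaf weight zero. We show that each round of Steps 1–5 releases at least $\beta$ units for every test it makes.

Charge $r-2$ units of each probe to its pass, for a total of at most $\ell$ per pass. A failed pass contains a probe with $c\in S$. Its outcome was a star, since otherwise $c$ would have been found. Its helper therefore falls under case (ii) and releases $\ell+100$ units, of which $\ell$ pay for the pass. The successful pass, if there is one, is paid for by $x$ in the same way.

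Charge the other $r-1$ units of a probe to its helper, or to $x$ if the probe revealed $c$. A helper in case (iii) releases exactly this amount.

The remaining tests are charged as follows.

- The at most $12$ tests that follow a nonstar outcome go to the helper in case (i), or to $x$ if they reveal $c$.
- The test in Step 2 goes to $x$.
- The at most $k$ direct tests in Step 4 go one each to the $k$ helpers in case (ii).

Apart from paying for a pass, a resolved leaf is thus charged at most $3+5\cdot13<100$ units.

Hence all rounds together use at most $(k+100)|Y|/\beta$ tests. At most $2^kk^2$ leaves remain at the end, and they cost at most $k$ tests each.

### I.2. Procedure chain

Here $\beta=2b$. Leaves are resolved or tied only on the evidence of comparisons, so every color assigned is correct. Lists, however, may be wrong. For the analysis, define the list of a waiting leaf to be the list it will have on becoming active. Call an active or waiting leaf *misled* if its list omits its color.

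*The leaves remaining at the end.* Let each waiting leaf point to the leaf it awaits, and each tied leaf to the leaf to which it is tied. The unresolved leaves then form a forest whose roots are the active leaves.

An active or waiting leaf with a list of length $j$ has a subtree of at most $r^{k-j}$ leaves. This holds initially. Step 4 preserves it, because that step combines at most $r-1$ trees whose roots have lists of length $\ell$, and every kept member receives a shorter list. When no pool exists there are fewer than $2^km$ roots, and hence fewer than $(2r)^km$ unresolved leaves. Coloring them takes $2^{O(k)}$ tests.

*Weights.* Put $C=\gamma k^{2/3}$, where the constant $\gamma$ will be chosen below. An active or waiting leaf with a list of length $j$ has weight

$$\begin{cases}2b(j+k)+2b+C&\text{if it is misled,}\\ j+2b+C&\text{otherwise.}\end{cases}$$

Tied and resolved leaves have weight zero. A leaf colored in Step 5 is misled, so it releases at least $2b$ units per test.

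*Tests made for one group.* Condition on the history up to the choice of a pool, and consider one of its $k^2$ random groups. Let $n_c$ be the number of pool members of color $c$. Two distinct random members agree with probability

$$\pi=\sum_c\frac{n_c(n_c-1)}{m(m-1)}.$$

A *coincidence* is the event that two of the $r$ probed leaves agree. Let $\sigma$ be its probability. Since $r\ge3$, we have $\pi\le\sigma$.

The pool is crowded with probability $1-(1-\pi)^u\le u\sigma$, independently of the random choices in Step 3. By (P1), a nonstar outcome requires a coincidence. The expected number $\tau$ of tests for the group, including its share of Step 2, therefore satisfies

$$1\le\tau\le1+2b(u+1)\sigma+2u/k^2. \tag{I1}$$

*Overlooked coincidences.* By (P2), a coincidence is overlooked only if the pool is not crowded and three probed leaves agree. Fix three positions in the probe, and single out one that belongs to the group. The other two agree with probability at most $\sigma$, and at least one of them also belongs to the group. Given that they have color $c$, the singled-out leaf has color $c$ with probability at most $(n_c-1)/(m-1)\le\sqrt\pi$. Hence

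$$\Pr(\text{a coincidence is overlooked})\le r^3\sigma\sqrt\pi\,e^{-u\pi}\le r^3\sigma/\sqrt u. \tag{I2}$$

*Weight released.* Let $D$ be the weight the group would release in Step 4 if all its comparisons were made. In that event no leaf becomes misled and no weight increases. There are three possibilities.

- There is a coincidence. Some member is resolved or tied, so $D\ge\ell+2b+C$.
- There is none, and some member is misled. Its list shrinks, so $D\ge2b$.
- There is none, and no member is misled. Then $y_i$ loses exactly $i$ candidates, so $D=b$.

Let $\theta$ be the probability that no member is misled, and let $\eta$ be the probability that, in addition, there is a coincidence. The three cases give

$$\mathbb E D\ge C\sigma+2b(1-\theta)+b\theta+(\ell+b)\eta. \tag{I3}$$

To bound $\eta$, let $H=\sum_{c\in L}n_c$ and write $(z)_j=z(z-1)\cdots(z-j+1)$. Then

$$\theta=\frac{(H)_{r-1}}{(m)_{r-1}}=\frac{H^{r-1}}{(m)_{r-1}}-O(1/m).$$

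If $\ell<r$, then $\eta=\theta$. Otherwise, Maclaurin's inequality shows that the number of ordered $(r-1)$-tuples of pool members with distinct colors in $L$ is at most $(\ell)_{r-1}(H/\ell)^{r-1}$. The color $a$ avoids such a tuple with probability $1-(r-1)/\ell$. Thus

$$\theta-\eta\le\frac{H^{r-1}}{(m)_{r-1}}\prod_{j=1}^{r-1}\Bigl(1-\frac j\ell\Bigr)\le\theta e^{-b/\ell}+O(1/m)\le\frac{\theta\ell}{\ell+b}+O(1/m).$$

In both cases $(\ell+b)\eta\ge b\theta-O(1/k)$. By (I3), $\mathbb ED\ge2b+C\sigma-O(1/k)$.

The actual release differs from $D$ only when a coincidence is overlooked, and then by $O(k+C)$. By (I2), its expectation is at least

$$2b+\sigma\bigl(C-O((k+C)/\sqrt u)\bigr)-O(1/k). \tag{I4}$$

Both $u$ and $k/\sqrt u$ are $O(k^{2/3})$. Comparing with (I1), we can choose $\gamma$ so that, for large $k$, (I4) is at least

$$2b\tau-O(1/k)\ge(2b-O(1/k))\tau.$$

Each leaf enters at most $k$ groups, so the procedure terminates after a bounded number of steps. The initial weight is at most $(k+2b+C)|Y|$. Summing over the steps bounds the expected number of tests, before the final direct coloring, by $(k/(2b)+O(k^{2/3}))|Y|$.

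### I.3. Numerical Tests

One test on two references gives the value of (2) at $v$. Two leaves below $v$ agree exactly when their value of (2) is smaller. A single numerical test therefore makes all the comparisons among $r$ leaves. In particular it can serve as a probe, so I.2 gives the randomized bound.

For the deterministic bound, run **chain** without Step 2, choosing the groups and the colors $a$ arbitrarily and making all comparisons in each group by one test. No leaf is ever misled. Give an active or waiting leaf the length of its list plus $b$ as its weight. Every group then releases at least $b$ units. The total is at most $(k+b)|Y|/b+2^{O(k)}$ tests.

### I.4. Colors Without References

Take $g_0$ to be a positive integer, and cut $Y$ into blocks of $g_0$ leaves, the last possibly smaller. If every color in a block has a reference, each procedure above finishes the block within $O(k^2g_0)$ tests on every execution.

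Run the procedure on each block in turn. Abandon the run if it exceeds this limit or reaches an instruction that cannot be followed. Otherwise check each assigned color with one test. If the run is abandoned or a check fails, color the block directly, making a leaf into a new reference whenever it matches no existing one.

This fallback is used exactly when the block contains a color without a reference, and it then supplies one. It is therefore used at most $k$ times, and these blocks cost $O(k^3g_0)$ in all. The other blocks cost at most $(\kappa_0+2)|Y|+g_0$, checks included. This proves Theorem 1. ∎

## Appendix II: The Construction Algorithm and the Lower Bound

### II.1. Inserting Leaves in Batches

Suppose $T|A$ is known and $s=|A|\ge2$. Let $v$ be the deepest node of $T|A$ with more than $s/2$ leaves of $A$ below it. Choose a reference from $A$ under each son of $v$ that $A$ meets. There are at least two. A new leaf lies outside the subtree of $v$ exactly when it leads the triple it forms with two references.

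Sorting a set $Y$ of new leaves around $v$ produces *parts* $(A_j,Y_j)$.

- Each son of $v$ gives a part consisting of its descendants in $A$ and in $Y$. Here $A_j$ may be empty.
- One further part consists of the leaves outside the subtree of $v$, with one reference added to $A_j$ to stand for $v$.

The trees $T|(A_j\cup Y_j)$ determine $T|(A\cup Y)$: join the trees of the sons under $v$, and substitute the result for the added reference. Writing $s_j=|A_j|$, we have

$$s_j\le(s+1)/2,\qquad\sum_js_j\le s+1. \tag{II1}$$

In particular, a single leaf can be inserted with $O(k\log s)$ tests, by finding its part directly and recursing. No test is needed when $s\le1$.

Take $g$ in Theorem 1 to be a positive integer, and put $M=6kg$ and $t=k/\ln^2k$. The following procedure computes $T|(A\cup X)$ from $T|A$.

*Procedure* **extend** $(A,X)$

1. If $X$ is empty, stop. Put $s=|A|$.
2. If $s<M$, insert one leaf $x\in X$ as above, call **extend** $(A\cup\{x\},X\setminus\{x\})$, and stop.
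3. Choose $Y\subseteq X$ of size $q=\min(|X|,\lfloor s/k\rfloor)$, and choose $v$ as above.
4. Test whether each leaf of $Y$ lies below $v$. If it does, compare it with the references of the *large* sons, those with more than $s/t$ leaves of $A$.
5. Apply Theorem 1 to the leaves of $Y$ that lie below $v$ but under no large son.
6. Call **extend** $(A_j,Y_j)$ for each part, and assemble $T|(A\cup Y)$.
7. Call **extend** $(A\cup Y,X\setminus Y)$.

*Complexity Analysis*

Let $B-1$ bound the cost of the insertion in Step 2, so that $B=O(k\log M)=O(k^2)$. Define

$$K=\frac{\kappa+t+3}{\ln(t/2)},\qquad\psi(s)=\frac{\max(s-M/2,\,0)}{2k}.$$

By (3),

$$K=\frac{k}{\beta\ln k}\left(1+O\!\left(\frac{\ln\ln k}{\ln k}\right)\right). \tag{II2}$$

**LEMMA 1.** *For large $k$, if $|A|=s$ and $|X|=p\ge1$, the (expected) number of tests made by* **extend** $(A,X)$ *is at most*

$$p\,(K\ln(s+p)+B)+\psi(s).$$

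*Proof.* We use induction on $s+p$ and, for equal sums, on $p$. Calls with no new leaves cost nothing. If $s<M$, the claim follows from $\psi(s+1)\le\psi(s)+1$. Let $s\ge M$, and put $p_j=|Y_j|$.

There are fewer than $t$ large sons. A leaf placed in Step 4 therefore costs at most $t+1$ tests, and its part has

$$s_j+p_j\le(s+1)/2+s/k\le2s/3.$$

A leaf placed in Step 5 is charged at most $\kappa+t+1$ tests, apart from the single overhead $g$. Its part has

$$s_j+p_j\le s/t+s/k\le2s/t.$$

For large $k$ we have $t\ge3$ and $t+3\le K\ln(3/2)$. In both cases, then, the charge to a leaf of $Y_j$ is at most

$$K\ln s-K\ln(s_j+p_j)-2. \tag{II3}$$

Next we claim that

$$g+\sum_j\psi(s_j)\le\psi(s). \tag{II4}$$

By (II1), the quantity $2k\bigl(\psi(s)-\sum_j\psi(s_j)\bigr)$ is at least $M/2$ if no $s_j$ exceeds $M/2$, at least $s/3$ if exactly one does, and at least $M/2-1$ if two or more do. Each of these is at least $M/3=2kg$, which proves the claim.

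By (II3), (II4), and the induction hypothesis, Steps 4–6 cost at most

$$q(K\ln s+B-2)+\psi(s).$$

If $q=p$ we are done. Otherwise $q=\lfloor s/k\rfloor\ge s/(2k)$, so $\psi(s+q)\le s/k\le2q$. Step 7 then costs at most $(p-q)(K\ln(s+p)+B)+2q$. Adding the two bounds completes the induction. ∎

With $A$ empty and $X=\{x_2,\dots,x_n\}$, the cost is at most $Kn\ln n+Bn$. Numerical tests require $n-1$ more. Theorem 2 follows from (II2). ∎

### II.2. The Lower Bound

We describe leaves by words, as do Bastide and Groenland (2023). Each leaf other than $x_1$ receives a *word* of length $h$ over $\{1,\dots,k\}$, followed by a *tail*. The tails are distinct strings of a common length over $\{1,2\}$, fixed once and for all. A fixed set of $k^h$ leaves, the *anchors*, receives the $k^h$ words, one each. The other $N$ leaves are *free*, and an *assignment* is any choice of words for them.

The tree of an assignment is the prefix tree of the resulting strings, with $x_1$ attached to its root. Let $x_1$ be uniform, and let each edge reverse the value passing along it with probability $1/4$, independently. After suppressing nodes with two neighbors, we have a model of the kind defined in Section 2.

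A *query* asks for the length of the longest common prefix of the strings of two leaves. At most $b$ queries determine the subtree spanned by $r$ leaves and $x_1$, including its path lengths. They therefore answer any one test.

Simulate the given procedure by queries. When it stops, make $N$ more, pairing each free leaf with an anchor that has the deepest common ancestor with it in the output tree. If the output is correct, this is the anchor with the same word. A run with $Q$ tests thus becomes a run with at most $bQ+N$ queries.

Let $G$ be the graph of the pairs queried so far. A *fork* $F=(w,\{i,j\})$ consists of a word $w$ of length less than $h$ and two distinct letters. For a given assignment, let $V_F$ be the set of leaves whose words begin with $wi$ or $wj$. Define

$$\Phi=\sum_F\#\{\text{components of }G[V_F]\text{ containing no anchor}\}.$$

Each free leaf belongs to $(k-1)h$ of the sets $V_F$, so initially $\Phi=(k-1)hN$. Queries never increase $\Phi$. If the output is correct, the last $N$ queries bring it to zero.

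**LEMMA 2.** *Let $Z$ be a component of $G[V_F]$ containing no anchor. Interchanging $i$ and $j$ at position $|w|+1$ in the words of $Z$ preserves $V_F$ and every answer given so far.*

*Proof.* The set $V_F$ is clearly unchanged. So is the answer for a pair with both or neither of its leaves in $Z$. If a queried pair has exactly one leaf in $Z$, the other lies outside $V_F$. That leaf has the same common prefix with all strings beginning with $wi$ or $wj$. ∎

Consider the next query $(x,y)$. Call $F$ *open* if $x$ and $y$ lie in different components of $G[V_F]$, at least one of which contains no anchor. The query lowers $\Phi$ by exactly the number of open forks. Say that $F$ *separates* the pair if one word begins with $wi$ and the other with $wj$. At most one fork does so.

For an open fork, apply Lemma 2 to the component of $y$ if it contains no anchor, and to that of $x$ otherwise. This defines an involution on the assignments that are consistent with the past answers and for which $F$ is open. It exchanges those in which $F$ separates the pair, where the answer is $|w|$, with those in which it does not, where the answer is larger.

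*Deterministic procedures.* Let an adversary give each query the smallest answer compatible with its previous answers. At the end, fix an assignment consistent with all the answers. At every query, each open fork must separate the pair, since otherwise the involution would have offered a smaller answer. Each query therefore lowers $\Phi$ by at most one. Hence $bQ+N\ge(k-1)hN$, which is (4).

*Randomized procedures.* Choose the assignment uniformly. Given the random choices of the procedure and the past answers, it is uniform among the consistent assignments. Under this conditioning the involution gives

$$\sum_F\Pr(F\text{ is open})=2\sum_F\Pr(F\text{ is open and separates the pair})\le2.$$

Each query thus lowers $\Phi$ by at most $2$ in expectation. The expected total decrease is at least $(1-\delta)(k-1)hN$, so

$$2(b\,\mathbb EQ+N)\ge(1-\delta)(k-1)hN.$$

Some assignment has an expected number of tests at least the average $\mathbb EQ$. This gives (5) and proves Theorem 3. ∎
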